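# Marginal Contrasts, Carrier Residuals, and Ambiguous Sources

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A carrier residual is known to mislead the kurtosis criterion for real modulations. We determine how far any criterion based on the marginal distribution of the equalizer output can do better, for i.i.d. sources and a residual incommensurable with $2\pi$. Let $\rho$ be the noncircularity of the source and $\kappa\neq0$ its kurtosis. Sources that admit no marginal contrast at all exist exactly when $-2\rho^2\le\kappa<0$. Among finite constellations with a rotational symmetry, the only such sources are BPSK and a one-parameter family of four-point constellations. For real symmetric constellations with $d\ge3$ symbols, not necessarily equiprobable, moments up to order $2d$ are sufficient and in the worst case necessary. With one time lag, order four suffices for every source of nonzero kurtosis.

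KEY WORDS: Blind deconvolution, Contrast criteria, Carrier residual, Noncircular sources, Finite alphabets

## 1. INTRODUCTION

This section presents the model, the results and the earlier work. Section 2 collects the statistical tools. Sources that defeat every marginal criterion are built in section 3, and section 4 derives the resulting limits on contrasts. Section 5 shows how one time lag removes them.

Blind deconvolution rests on a principle due to Benveniste, Goursat and Ruget [1]: a filter that preserves the marginal distribution of a non Gaussian i.i.d. sequence is trivial. Accordingly, many criteria use only that distribution. Examples are the constant modulus, kurtosis and entropy criteria, and the cumulant and polynomial contrasts constructed by Comon [4, sections 4.2 and 4.3].

Comon points out a pathological case [4, section 4.5]. Under a carrier residual, real modulations appear circular, and the kurtosis criterion can be maximal at a filter with two nonzero taps. One may hope to repair this with a better contrast. We show that the principle itself fails. The failure is confined neither to the kurtosis, nor to real modulations, nor to two taps.

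### 1.1. Modeling

A *source* is an i.i.d. complex sequence $s[k]$ with zero mean and unit power. It is *symmetric* if $s$ and $-s$ have the same law. Its noncircularity and its kurtosis (when finite) are

$$\rho=|\mathrm E\,s^2|,\qquad \kappa=\mathrm E|s|^4-2-\rho^2 .$$

Let $g$ be the global filter formed by the channel and the equalizer, and $\delta$ the carrier residual. As in [4, equation (3)], the noiseless output is

$$x[n]=\sum_k g[n-k]\,s[k]\,e^{\jmath k\delta}=e^{\jmath n\delta}\sum_k c_k\,s[n-k],\qquad c_k=g[k]e^{-\jmath k\delta}. \tag{1}$$

Since $c$ is a frequency shift of $g$, we work with $c$. Filters are nonzero and absolutely summable. Their nonzero taps are called *masses*, and a filter with a single mass is *trivial*. Unit norm means $\sum_k|c_k|^2=1$. We write $c\cdot s=\sum_k c_ks_k$, where the $s_k$ are independent copies of $s$, and $\sim$ for equality in law.

### 1.2. Results

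The first four results assume that $\delta/2\pi$ is irrational.

- For every nontrivial unit-norm filter and every symmetric phase distribution, some source with that phase distribution has its marginal preserved exactly. This yields the complete list of real symmetric sources with no marginal contrast (Theorem 4 and Corollary 5).
- As a set of pairs $(\rho,\kappa)$ with $\kappa\ne0$, the domain of validity of the kurtosis criterion cannot be enlarged by any marginal criterion, even one tailored to the source (Theorem 6).
- For constellations with a rotational symmetry, the discrete contrast of [4] has a phase-blind version that works with exactly two exceptions, up to scaling and rotation: BPSK and a four-point family (Theorem 7).
- For real symmetric constellations with $d\ge3$ symbols and nonzero kurtosis, the residual raises the order needed in the worst case from 4 to exactly $2d$ (Theorem 9).

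Proposition 10 extends the failure to rational residuals with $e^{4\jmath\delta}\ne1$. Theorem 11 gives a fourth-order contrast with one lag, valid for every residual whenever $\kappa\neq0$.

### 1.3. Bibliographical comments

Criteria that ignore the carrier phase go back to Godard [7]; see the review [10]. The fourth-order theory is due to Shalvi and Weinstein [14]. The closest works are those of Papadias [11] and of Houcke, Chevreuil and Ciblat [8] [9], on undesirable optima of the Godard and kurtosis criteria for noncircular sources. Lemma 1 and the positive half of Theorem 6 restate this type of computation and are not claimed as new. Those works concern particular fourth-order criteria, whereas our negative results hold for all marginal criteria.

Known remedies estimate the residual or the associated cyclic frequencies [2] [5]; discrete inputs with a residual are considered in [3]. Cost functions that vanish on several circles were proposed in [13]. Identifiability for discrete or constant modulus sources is studied in [6]. The first step of our appendix adapts that of [4, Lemma 17]. The coupling in Theorem 4 follows the idea of Tanaka's inequality for Kac's model [16].

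## 2. STATISTICAL TOOLS

### 2.1. Fourth-order moments

For a nontrivial unit-norm filter, put $\sigma(c)=\sum_k|c_k|^4<1$ and

$$\tau(c)=\frac{1-|\sum_k c_k^2|^2}{1-\sigma(c)}=\frac{2\sum_{k\ne l}(\Im\, c_kc_l^*)^2}{\sum_{k\neq l}|c_kc_l|^2}. \tag{2}$$

The second form follows from $|z|^2-\Re z^2=2(\Im z)^2$, and shows that $0\le\tau\le2$. We have $\tau=0$ exactly when $c$ is real up to a common phase. We have $\tau=2$ exactly when the masses are pairwise orthogonal in the plane, that is, when $c$ has two masses in quadrature.

**Lemma 1.** *If $\mathrm E|s|^4<\infty$ and $c$ is nontrivial with unit norm, then*

$$\mathrm E|s|^4-\mathrm E|c\cdot s|^4=(1-\sigma(c))\,(\kappa+\rho^2\tau(c)). \tag{3}$$

*Proof.* Additivity of cumulants gives $\mathrm E|c\cdot s|^4=2+\rho^2|\sum_kc_k^2|^2+\kappa\,\sigma(c)$. Subtract this from $\mathrm E|s|^4=2+\rho^2+\kappa$. $\square$

### 2.2. Classical results

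We use four standard facts.

**(F1)** A continuous self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point (Schauder–Tychonoff).

**(F2)** The Wasserstein distance is defined by $W(\nu,\nu')^2=\min\mathrm E|X-X'|^2$ over couplings of $\nu$ and $\nu'$, and the minimum is attained. On a set of laws with uniformly bounded fourth moments, $W$ metrizes weak convergence.

**(F3)** If a real law has infinite support and finite moments of all orders, then for each $d$ exactly one $d$-point law has the same moments up to order $2d-1$ (Gauss quadrature [15]). By uniqueness, it is symmetric when the original law is.

**(F4)** If $s$ is a real symmetric source and $c\cdot s\sim s$ for a nontrivial real filter, then $s$ is Gaussian [12] [1].

## 3. AMBIGUOUS SOURCES

### 3.1. Assumptions and definitions

The output (1) need not be stationary. Its *marginal* is the law seen by time averages, namely the weak limit

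$$\mu_x=\lim_{N\to\infty}\frac1N\sum_{n=1}^N\mathrm{law}(x[n]).$$

A criterion is *marginal* if it is a function of $\mu_x$. No regularity is required, and the function may be chosen with full knowledge of the source. It has *order* $m$ if it depends only on the moments of $\mu_x$ of total degree at most $m$.

Following [4], a criterion is a *contrast* for a source if it has three properties.

- **P1.** It is unchanged by delays and phase rotations of the output.
- **P2.** It is maximal at the identity filter.
- **P3.** Only trivial filters attain this maximum.

The following hypothesis, which holds for almost every residual, is in force up to section 4.4 inclusive.

**Hypothesis H1.** *The number $\delta/2\pi$ is irrational.*

**Definition 2.** *A source is ambiguous through the filter $c$ if $c$ is nontrivial and $|c\cdot s|\sim|s|$.*

Equality of powers forces such a filter to have unit norm.

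**Lemma 3.** *Under H1, a source admits a marginal contrast if and only if it is not ambiguous.*

*Proof.* The sequence $e^{\jmath n\delta}$ is equidistributed on the circle. By (1), $\mu_x$ is therefore the rotation-invariant law whose modulus is distributed as $|c\cdot s|$. If $s$ is ambiguous through $c$, every marginal criterion takes the same value at $c$ and at the identity, so P2 and P3 cannot both hold. If $s$ is not ambiguous, then $-W(\mathrm{law}|c\cdot s|,\mathrm{law}|s|)$ is a marginal contrast. $\square$

### 3.2. Construction

**Theorem 4.** *Let $c$ be a nontrivial unit-norm filter. Let $u$ be a symmetric random variable of modulus one, and put $\rho=|\mathrm E\,u^2|$. There is an amplitude $R\ge0$, independent of $u$ and with $\mathrm ER^2=1$, such that $s=Ru$ is ambiguous through $c$. It satisfies*

$$\kappa=-\rho^2\tau(c),\qquad \mathrm ER^{2n}\le(2n-1)!!\quad(n\geq1). \tag{4}$$

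*If $\rho<1$ or $\tau(c)>0$, no other amplitude law of unit power makes $Ru$ ambiguous through $c$.*

*Proof. Existence.* Let $\nu$ be a law on $[0,\infty)$ with unit second moment. Take $R_k\sim\nu$ and $u_k\sim u$, all independent. Define $T\nu$ as the law of $|X|$, where

$$X=\sum_kc_kR_ku_k .$$

Let $\mathcal M$ be the set of such laws that obey the moment bounds in (4). It is nonempty, convex and tight. It is also weakly closed, because the bounds make all moments uniformly integrable. Hence it is compact.

We check that $T\mathcal M\subset\mathcal M$. Since $\mathrm Eu=0$, we have $\mathrm E|X|^2=1$. Truncate the filter and expand $\mathrm E\,X^nX^{*n}$. A term in which some index occurs an odd number of times vanishes, by symmetry of $u$. A term with even multiplicities $m_k$ has modulus at most

$$\prod_k|c_k|^{m_k}\,\mathrm ER^{m_k}\le\prod_k|c_k|^{m_k}\,\mathrm EZ_k^{m_k},$$

where the $Z_k$ are independent standard real Gaussian variables. These bounds add up to $\mathrm E(\sum_k|c_k|Z_k)^{2n}\le(2n-1)!!$. Fatou's lemma removes the truncation.

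Next take two laws $\nu,\nu'$ with unit second moment. Let $(R_k,R'_k)$ be independent copies of an optimal coupling, and put $X'=\sum_kc_kR'_ku_k$ with the same phases $u_k$. Then

$$W(T\nu,T\nu')^2\le\mathrm E(|X|-|X'|)^2\le\mathrm E|X-X'|^2=W(\nu,\nu')^2. \tag{5}$$

So $T$ is continuous on $\mathcal M$ by (F2), and has a fixed point by (F1). The corresponding source is ambiguous through $c$, and Lemma 1 gives its kurtosis.

*Uniqueness.* Let $\nu,\nu'$ be fixed points with unit second moment, not necessarily in $\mathcal M$. Both inequalities in (5) are then equalities, so $XX'^*$ is almost surely real. Thus

$$0=\Im(XX'^*)=\sum_{k<l}\Im(c_kc_l^*u_ku_l^*)\,(R_kR'_l-R_lR'_k). \tag{6}$$

The two factors of each term are independent. Their mean squares are

$$\tfrac12\big(|c_kc_l|^2-\rho^2\,\Re\,c_k^2c_l^{*2}\big)\qquad\text{and}\qquad 2-2(\mathrm E\,R_1R_1')^2 .$$

Distinct terms are orthogonal: some index $k$ occurs in only one of them, and $u_k\mapsto-u_k$ changes the sign of their product. Taking the mean square of (6) and using (2), we get

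$$0=\tfrac12\,(1-\sigma(c))\,\big(1-\rho^2+\rho^2\tau(c)\big)\,\big(1-(\mathrm E\,R_1R_1')^2\big).$$

Under the stated condition, only the last factor can vanish. Hence $\mathrm E(R_1-R_1')^2=0$ and $\nu=\nu'$. $\square$

For $\tau(c)>0$, denote by $s_c$ the real source obtained with $u=\pm1$. It is not Gaussian, since its kurtosis is $-\tau(c)$.

**Corollary 5.**

*(a) A real symmetric source is ambiguous if and only if it is Gaussian or is one of the $s_c$.*

*(b) A bounded symmetric source, real or complex, can be ambiguous only if $\kappa=-2\rho^2$. In the real case this leaves only BPSK.*

*Proof.* (a) Every real symmetric source has the form $Ru$ with an independent sign $u$. Filters with $\tau>0$ are therefore covered by Theorem 4. A filter with $\tau=0$ may be taken real. Then $|c\cdot s|\sim|s|$ is equivalent to $c\cdot s\sim s$, which holds for the Gaussian law and, by (F4), for no other.

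(b) Let $s$ be ambiguous through $c$, and let $a$ be a point of largest modulus in its support. For every sign sequence $\varepsilon_k$, the point $a\sum_k\varepsilon_kc_k$ lies in the support of $c\cdot s$. Hence $|\sum_k\varepsilon_kc_k|\le1$. For independent fair signs this modulus has mean square one, so it equals one almost surely. Lemma 1 applied to BPSK gives $\tau(c)=2$. Applied to $s$, it then gives $\kappa=-2\rho^2$. For a real source this means $\mathrm Es^4=1$, so $s=\pm1$. $\square$

## 4. LIMITS OF MARGINAL CONTRASTS

### 4.1. The domain of the kurtosis criterion is maximal

Without a residual, the modulus of the output kurtosis is a contrast as soon as $\kappa\ne0$ [14]. With a residual, the exact statement is the following.

**Theorem 6.** *Assume H1, and let $0\le\rho\le1$ and $\kappa\neq0$.*

*(a) If $\kappa>0$ or $\kappa<-2\rho^2$, then $\mathrm{sign}(\kappa)\,\mathrm E|x|^4/(\mathrm E|x|^2)^2$ is a contrast for every source with parameters $(\rho,\kappa)$.*

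*(b) If $-2\rho^2\le\kappa<0$, some source with parameters $(\rho,\kappa)$ and finite moments of all orders admits no marginal contrast. It can be chosen ambiguous through a filter with two masses of equal modulus.*

*(c) If $-2\rho^2<\kappa<0$, the source can instead be chosen ambiguous through a filter with any prescribed number $L\ge2$ of masses, or through an all-pass filter with infinitely many masses.*

*Proof.* (a) Since $0\le\tau\le2$, the right side of (3) is nonzero and has the sign of $\kappa$.

(b) Take $u$ uniform on $\{\pm e^{\jmath\psi},\pm e^{-\jmath\psi}\}$, where $\cos2\psi=\rho$. By Theorem 4 and Lemma 3, it suffices to find a filter with $\tau(c)=-\kappa/\rho^2$. The filter

$$c=(1,e^{\jmath\varphi})/\sqrt2 \tag{7}$$

has $\tau=2\sin^2\varphi$, which takes every value in $[0,2]$.

(c) The unit-norm filters with exactly $L$ masses at fixed positions form a connected set. On this set $\tau$ is continuous and vanishes at real filters. By (2), it tends to 2 along $c\propto(1,\jmath\epsilon,\dots,\jmath\epsilon)$ as $\epsilon\to0$. So it takes every value in $(0,2)$.

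The same argument applies to the all-pass filters

$$c_0=-a,\qquad c_k=(1-|a|^2)(a^*)^{k-1}\quad(k\ge1),\qquad 0<|a|<1 .$$

Indeed $\tau=0$ for real $a$. For $a=\jmath\epsilon$ the filter equals $(-\jmath\epsilon,1,-\jmath\epsilon)$ up to an error $O(\epsilon^2)$ in $\ell^1$, so $\tau\to2$. $\square$

The all-pass case shows that prewhitening does not remove the obstruction. By Corollary 5, the sources built in (c) are unbounded. We now turn to finite constellations.

### 4.2. Discrete sources

**Hypothesis H2.** *The source takes each value of a finite alphabet $\mathcal A$ with positive probability, and $\gamma\mathcal A=\mathcal A$ for some complex $\gamma\ne1$.*

This covers the usual PAM, PSK and QAM constellations, with or without probabilistic shaping. Let $\mathcal E=\{|a|^2:a\in\mathcal A\}$. We call $\mathcal A$ *exceptional* if, up to a nonzero complex factor, it is one of

$$\textbf{(E1)}\quad\{\pm1\},\qquad\qquad\textbf{(E2)}\quad\{\pm1,\pm b\}\ \text{ with }\ |b+\jmath|=\sqrt2,\ \ \Im b>0 .$$

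**Theorem 7.** *Under H1 and H2, the source admits a marginal contrast if and only if $\mathcal A$ is not exceptional. In that case one such contrast is*

$$\Upsilon(x)=-\mathrm E\prod_{e\in\mathcal E}(|x|^2-e)^2 . \tag{8}$$

The proof relies on a counterpart of [4, Lemma 17] in which only moduli are observed.

**Lemma 8.** *Let $\mathcal A\neq\{0\}$ be a finite alphabet with $\gamma\mathcal A=\mathcal A$ for some $\gamma\ne1$. A nontrivial filter satisfies*

$$\Big|\sum_kc_ka_k\Big|^2\in\mathcal E\qquad\text{for all sequences }a_k\in\mathcal A \tag{9}$$

*if and only if $\mathcal A$ is exceptional and $c$ has unit norm and exactly two masses, in quadrature, with equal moduli in case (E2).*

The lemma is proved in the appendix.

*Proof of Theorem 7.* Criterion (8) satisfies P1, is nonpositive, and vanishes at the identity. If it vanishes at $c$, then (9) holds for almost every source sequence. The sum in (9) is continuous on $\mathcal A^{\mathbb Z}$ and the source has full support, so (9) holds for every sequence. If $\mathcal A$ is not exceptional, Lemma 8 shows that $c$ is trivial.

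Now let $\mathcal A$ be exceptional, and take $c=(1,\jmath)/\sqrt2$. Case (E1) is clearly ambiguous. In case (E2), $b$ is not real, so the zero mean forces opposite symbols to be equally likely. Since $\Im b=(1-|b|^2)/2$, the identity

$$\tfrac12|a+\jmath a'|^2=\tfrac12(|a|^2+|a'|^2)+\Im(aa'^*)$$

shows two things. Two symbols on the same circle give an output on that circle. Two symbols on different circles give $1$ or $|b|^2$, and changing the sign of $a'$ exchanges these values.

If the outer circle has probability $p$, the output therefore lies on it with probability $p^2+\frac12\cdot2p(1-p)=p$. The source is ambiguous, and Lemma 3 applies. $\square$

### 4.3. A sharp lower bound on the order

For an alphabet with $d$ symbols, the contrast of [4, Theorem 16] is built on $|Q(x)|^2$, where $Q(t)=\prod_{a\in\mathcal A}(t-a)$. Its order is $2d$, which looks wasteful next to the kurtosis. Under a residual, this order is optimal in the worst case.

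**Theorem 9.** *Assume H1, and let $d\ge3$.*

*(a) For every real symmetric source with $d$ symbols, $-\mathrm E\,Q(|x|)^2$ is a marginal contrast of order $2d$.*

*(b) For every $\kappa\in(-2,0)$, some real symmetric source with $d$ symbols and kurtosis $\kappa$ admits no marginal contrast of order less than $2d$.*

*(c) For every $\kappa\in(-2,0)$ and $m\ge2$, some real symmetric source with finitely many equiprobable symbols and kurtosis $\kappa$ admits no marginal contrast of order $2m$.*

*Proof.* (a) The polynomial $Q$ is even or odd. So $Q(|x|)^2$ is a polynomial of degree $d$ in $|x|^2$, and it vanishes exactly when $|x|^2\in\mathcal E$. The alphabet is not exceptional, and the first part of the proof of Theorem 7 applies.

(b) Choose $c$ in (7) with $\tau(c)=-\kappa$. The source $s_c$ has finite moments of all orders, and infinite support by Corollary 5(b). Let $\tilde s$ have its $d$-point quadrature law (F3). Since $2d-1\ge5$, this is a symmetric source with kurtosis $\kappa$.

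For a real source, $\mathrm E|c\cdot s|^{2n}$ is a polynomial in the moments of $s$ of order at most $2n$. Hence, for $n<d$,

$$\mathrm E|c\cdot\tilde s|^{2n}=\mathrm E|c\cdot s_c|^{2n}=\mathrm E\,s_c^{2n}=\mathrm E\,\tilde s^{2n}. \tag{10}$$

The moments $\int z^iz^{*l}\,d\mu_x$ with $i\ne l$ vanish by rotation invariance. Every criterion of order less than $2d$ thus takes the same value at $c$ and at the identity.

(c) Start from the source in (b) with $d=2m$. Its square takes distinct positive values $e_1,\dots,e_m$ with probabilities $p_i>0$. The map

$$F(t)=\Big(\sum_ip_it_i^n\Big)_{1\le n\le m}$$

has an invertible Jacobian at $t=e$, by the Vandermonde formula.

Approximate the $p_i$ by fractions $n_i/N$ with sum one. Replace each node $t_i$ by the $n_i$ nodes $t_i+\epsilon l/N$, $1\le l\le n_i$, each of weight $1/N$. As $n_i/N\to p_i$ and $\epsilon\to0$, the resulting moment map tends to $F$ in $C^1$ near $e$. By the inverse function theorem, it eventually takes the value $F(e)$ at a point close to $e$.

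The $N$ nodes are then distinct and positive. Their $2N$ square roots, taken as equiprobable symbols, share the moments of $s_c$ up to order $2m$. So (10) holds for $n\le m$. $\square$

### 4.4. Examples

• The equiprobable constellation $\{\pm1,\pm\jmath(\sqrt2-1)\}$ is of type (E2). After normalization, $\rho^2=1/2$ and $\kappa=-1$. It is neither real nor of constant modulus, and no marginal criterion distinguishes the filter $(1,\jmath)/\sqrt2$ from the identity.

• Take the 4-PAM alphabet, with probability $9/20$ on each of $\pm1$ and $1/20$ on each of $\pm3$. Use the filter (7) with $\sin\varphi=1/3$. The input and the output both have absolute moments $9/5$, $9$ and $369/5$ at orders 2, 4 and 6. Order 8 is therefore necessary for this source.

• Static mixtures are also affected. Take two independent copies of a source from Theorem 6(b), with a common residual. The unitary matrix with rows $(1,\pm e^{\jmath\varphi})/\sqrt2$ mixes them with equal powers, and both outputs keep the marginal of the sources.

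• The symmetry assumption in Lemma 8 cannot be dropped, at any alphabet size. Condition (9) holds for the first $d$ terms of $1,-3,5,-7,\dots$ with $c=(\frac12,\frac12)$, because the average of two integers congruent to 1 modulo 4 is odd.

### 4.5. Rational residuals

The failure of marginal criteria does not depend on H1.

**Proposition 10.** *Assume only that $e^{4\jmath\delta}\ne1$. For every nontrivial unit-norm filter $c$, there is a symmetric source with $\rho=1/2$ and $\kappa=-\tau(c)/4$ for which $c$ and the identity give the same marginal.*

*Proof.* Let $\mathcal M'$ be the compact convex set of symmetric laws on $\mathbb C$ whose modulus has its law in $\mathcal M$. For a source with law in $\mathcal M'$, the marginal $\mu_x$ is the average of the law of $c\cdot s$ over the closed group generated by $e^{\jmath\delta}$. The moment bound and the coupling used for Theorem 4 show that $\mu_x$ lies in $\mathcal M'$ and depends continuously on the source.

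Put $v(z)=\cos(2\arg z)$, with $v(0)=0$. This even function has zero average on every orbit of the group. Hence $(1+v)\mu_x$ belongs to $\mathcal M'$, and its group average is $\mu_x$. It depends continuously on $\mu_x$: for bounded continuous $f$ we have $\int fv\,d\mu_x=\int(f-f(0))v\,d\mu_x$, and the last integrand is continuous.

By (F1), some source has law $(1+v)\mu_x$. For this source, the identity filter also gives the marginal $\mu_x$. Finally,

$$z^2(1+v(z))=z^2+\tfrac12|z|^2+\tfrac12z^4/|z|^2\qquad(z\neq0).$$

The first and last terms integrate to zero against $\mu_x$, so $\mathrm Es^2=1/2$. Lemma 1 gives $\kappa$. $\square$

## 5. A CONTRAST WITH ONE LAG

Let $\langle\cdot\rangle$ denote the expectation averaged over time, and define

$$K(x)=\langle|x[n]|^4\rangle-2\langle|x[n]|^2\rangle^2-\Big|\langle x[n]^2x[n-1]^{*2}\rangle-2\langle x[n]x[n-1]^*\rangle^2\Big| . \tag{11}$$

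The last term stands in for $|\mathrm Ex^2|^2$, which the residual hides from the marginal. No search over frequencies is required.

**Theorem 11.**

*(a) For every $\delta$ and every source with finite nonzero kurtosis, $|K(x)|/\langle|x|^2\rangle^2$ is a contrast.*

*(b) Consider $P$ independent sources with negative kurtoses $\kappa_j$ and arbitrary residuals $\delta_j$. Then $-\sum_iK(x_i)$ is a contrast over $P\times P$ paraunitary filters, the trivial filters being permutations combined with delays and phase rotations.*

*Proof.* Property P1 is clear. Consider one output, normalized to unit power:

$$x[n]=\sum_je^{\jmath n\delta_j}\sum_kc_{jk}s_j[n-k],\qquad w_{jk}=|c_{jk}|^2 .$$

Put $q[n]=\mathrm E\,x[n]^2$. The relation between moments and cumulants gives, for $\ell=0,1$,

$$\mathrm E\,x[n]^2x[n-\ell]^{*2}-2\big(\mathrm E\,x[n]x[n-\ell]^*\big)^2=q[n]q[n-\ell]^*+\sum_j\kappa_je^{2\jmath\ell\delta_j}\sum_kc_{j,k+\ell}^2c_{jk}^{*2}.$$

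The correlation on the left does not depend on $n$. With $B_\ell=\langle q[n]q[n-\ell]^*\rangle$, we obtain

$$K(x)=\sum_{j,k}\kappa_jw_{jk}^2+B_0-|B_1+D|,\qquad |D|\le\sum_{j,k}|\kappa_j|\,w_{jk}w_{j,k+1}. \tag{12}$$

The Cauchy–Schwarz inequality gives $|B_1|\le B_0$, with equality when only one source is present. In particular, $K=\kappa_j$ for a single mass on source $j$. Moreover,

$$S_j\stackrel{\rm def}{=}\sum_k\big(w_{jk}^2+w_{jk}w_{j,k+1}\big)\le\Big(\sum_kw_{jk}\Big)^2\le\sum_kw_{jk}. \tag{13}$$

The first inequality is strict if source $j$ carries at least two masses. The second is strict unless $\sum_kw_{jk}$ is 0 or 1.

In case (a), (12) gives $|K|\le|\kappa|S_1\le|\kappa|$, and the value $|\kappa|$ is reached only by trivial filters.

In case (b), (12) gives $-K\le\sum_j|\kappa_j|S_j$ for each output. The rows and columns of a paraunitary filter have unit energy. Summing (13) over the outputs therefore yields $-\sum_iK(x_i)\le\sum_j|\kappa_j|$. Equality requires a single mass in each row, and a paraunitary filter of this form is trivial. $\square$

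## 6. CONCLUDING REMARKS

Under a generic carrier residual, no marginal criterion is valid on a larger set of pairs $(\rho,\kappa)$, $\kappa\neq0$, than the kurtosis. Knowledge of a rotationally symmetric constellation helps in all but two cases, but may require the full order of the polynomial contrast of [4]. Two consecutive samples restore order four whenever the kurtosis is nonzero.

All these statements concern global maxima of noiseless criteria computed from exact statistics. We have not studied the local maxima of the one-lag contrast, and we have not classified the ambiguous constellations without rotational symmetry.

## APPENDIX

*Proof of Lemma 8.* Sufficiency is immediate for (E1), and was checked for (E2) in the proof of Theorem 7. For necessity, let $c$ be a nontrivial filter satisfying (9). We first determine $c$, then examine the three outermost circles of the alphabet.

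**Preliminaries**

The rotations preserving $\mathcal A$ form the group $\mathcal G$ of $r$th roots of unity, for some $r\ge2$. For a sequence $\gamma_k\in\mathcal G$, put $\lambda=|\sum_kc_k\gamma_k|^2$. Taking $a_k=\gamma_ka$ in (9) gives $\lambda\mathcal E\subset\mathcal E$. The set $\mathcal E$ is finite and contains a positive number, so $\lambda\in\{0,1\}$. The value 0 requires $0\in\mathcal A$.

Suppose $0\in\mathcal A$. Setting all symbols but one to zero gives $|c_k|^2\mathcal E\subset\mathcal E$, so every mass has modulus one. For independent uniform $\gamma_k$ we then have $\mathrm E\lambda=\sum_k|c_k|^2\ge2$, which is impossible.

Hence $\lambda=1$ for all sequences. So $c$ has unit norm, and the uniform source on $\mathcal G$ is ambiguous through $c$. For $r\ge3$ this source has $(\rho,\kappa)=(0,-1)$, which contradicts Lemma 1. Therefore $r=2$, and Lemma 1 gives $\tau(c)=2$.

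Up to a common phase and a sign, the masses are thus $\alpha$ and $\jmath\beta$, with $\alpha,\beta>0$ and $\alpha^2+\beta^2=1$. Write $[a,a']=|\Im(aa'^*)|$. Since $\mathcal A=-\mathcal A$, condition (9) becomes

$$\alpha^2|a|^2+\beta^2|a'|^2\pm2\alpha\beta\,[a,a']\in\mathcal E\qquad(a,a'\in\mathcal A), \tag{14}$$

for both signs. Scale and rotate $\mathcal A$ so that $1$ is a symbol of largest modulus, and list $\mathcal E$ as $1=e_1>e_2>\cdots$.

**Stage 1: The outer circle**

If $|a'|=1$, then (14) with $a=1$ forces $[1,a']=0$. The outer circle therefore carries only $\pm1$. If there is no other circle, we are in case (E1).

**Stage 2: The second circle**

Let $b\in\mathcal A$ with $|b|^2=e_2$. For each of the pairs $(1,b)$ and $(b,1)$, the larger value in (14) exceeds $e_2$, so it equals 1. This gives

$$2\alpha\beta\,|\Im b|=\beta^2(1-e_2)=\alpha^2(1-e_2).$$

Hence $\alpha=\beta=1/\sqrt2$ and $|\Im b|=h$, where $h=(1-e_2)/2$. Choose the sign of $b$ so that $\Im b=h$. Then $b$ lies on the circle $\Gamma=\{z:|z+\jmath|=\sqrt2\}$, which also passes through $\pm1$.

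The same argument shows that every symbol of squared modulus $e_2$ belongs to $\{\pm b,\pm b^*\}$. If $b^*\in\mathcal A$ and $\Re b\ne0$, the pair $(b,b^*)$ produces the value $e_2+2h|\Re b|$. This lies strictly between $e_2$ and 1, which is impossible. So the second circle carries only $\pm b$. If there is no third circle, we are in case (E2).

**Stage 3: There is no third circle**

Suppose that $f\in\mathcal A$ has $|f|^2=e_3$, and put $h'=(1-e_3)/2>h$. For the pair $(b,f)$, the larger value in (14) is $1-h-h'+[b,f]$. It exceeds $e_3$, so it equals $1$ or $e_2$. Thus

$$[b,f]\in\{h'+h,\;h'-h\}. \tag{15}$$

For the pair $(1,f)$, the two values are $1-h'\pm|\Im f|$. The larger one is again $1$ or $e_2$.

Suppose it is $e_2$. The smaller one is then $1+e_3-e_2>e_3$, so it also equals $e_2$. Hence $f$ is real and $h'=2h$. But then $[b,f]=|f|h<h'-h$, which contradicts (15).

The larger value is therefore 1. After a change of sign, $\Im f=h'$ and $f\in\Gamma$. Since $|\Re b|<1$ and $|\Re f|<1$,

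$$[b,f]=|h'\,\Re b-h\,\Re f|<h'+h .$$

By (15), $h'\Re b-h\Re f=\varepsilon(h'-h)$ for some $\varepsilon=\pm1$. Together with $\Im b=h$ and $\Im f=h'$, this gives

$$h'(b-\varepsilon)=h(f-\varepsilon).$$

So $\varepsilon$, $b$ and $f$ are three distinct collinear points of the circle $\Gamma$, which is impossible. $\square$
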